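\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\BR}{\operatorname{BR}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Gain}{\operatorname{Gain}}
\newcommand{\rank}{\operatorname{rank}}

\title{Learning Against Planning in Rank-1 Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who plans against Multiplicative Weights can earn more than its
Stackelberg value, even in a bimatrix game with $\rank(A+B)=1$. The standard
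defense is to minimize swap regret. With $m$ actions and accuracy $\eps$, that
takes a number of rounds polynomial in $m$ or exponential in $1/\eps$. We ask
whether low rank permits a faster defense for a learner that knows its own
bounded payoffs $B$ but not the planner's payoffs $A$.

Our main result is a deterministic learner that, after $O(\eps^{-6}\log m)$
rounds, has average regret at most $\eps$ and holds the planner to its
Stackelberg value plus $\eps$ per round. The guarantee holds simultaneously for
all bounded $A$ such that $A+B$ is entrywise nonnegative and has rank at most
one, however many actions the planner has. Neither hypothesis can be dropped.
With rank one and mixed signs, or with rank two and nonnegative payoffs, every
learner needs $2^{\Omega(1/\eps)}$ rounds once $\log m\ge C\eps^{-4}$. For rank
one we match this bound up to factors of $\log(1/\eps)$ and $\log\log m$ in the
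exponent. For fixed rank and accuracy, $\operatorname{polylog}m$ rounds suffice,
which is false without a rank bound.
\end{abstract}

\section{Introduction}

An agent that adapts to experience gives its opponent something to steer. Against
Multiplicative Weights Update (MWU), an \emph{optimizer} can first train the
\emph{learner} and then profit from its slow reaction. In this way it can earn
more than the Stackelberg value, which is the most it could obtain from an
opponent who best responds in every round \cite{BMSW,DSS}.

Overman \cite{Overman} studied this interaction in games where the
\emph{surplus matrix} $A+B$ has rank one. He showed that the optimizer's reward
against Replicator Dynamics consists of an endpoint term and a single line
integral. The line integral makes the order of play valuable, and the optimal
reward is NP-hard to approximate within a fixed additive constant. His paper
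closes by asking what changes when the learner forgets, and whether an update
rule creates a state that can be exploited.

We take up the learner's side of this question. In zero-sum games nothing needs
to be done: any no-regret learner holds the optimizer to the value, so
$O(\eps^{-2}\log m)$ rounds suffice. In general games the remedy is no swap regret
\cite{DSS,MMSS}, which is exponentially slower when $m$ is large \cite{PR,DDFG}.
We show that the boundary between fast and slow defense passes through the class
of rank-one games.

\subsection{Our contributions}

All payoffs lie in $[-1,1]$, and the learner knows $B$ but not $A$. It
\emph{$\eps$-defends} a class of games if, in every game of the class, both its
average regret and the optimizer's average gain over the Stackelberg value are at
most $\eps$.

\begin{theorem}[Informal]
Games in which $A+B$ is entrywise nonnegative and has rank at most one can be
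$\eps$-defended in $O(\eps^{-6}\log m)$ rounds. If nonnegativity is dropped, or if
the rank is raised to two, then $2^{\Omega(1/\eps)}$ rounds are necessary for
small $\eps$ and $\log m\ge C\eps^{-4}$.
\end{theorem}

The positive result places no restriction on $B$, and the learner knows neither
factor of $A+B=uv^\top$. The class contains every rank-one game with payoffs in
$[0,1]$, and hence the bounded-payoff hard instances of \cite{Overman}. It also
contains principal--agent games in which payments are transfers and each action
generates nonnegative welfare. If the Stackelberg value is defined with
$\eps$-best responses, the learner need not even know $B$.

The algorithm keeps several exponentially discounted memories, each with a target
payoff. It plays from a memory that is on target. When there is none, it averages
two neighboring memories. Under this rule the line integral of \cite{Overman} can
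be bounded by the change of a logarithmic potential, for all nonnegative $u$ and
$v$ at once.

We also bound the rest of the rank hierarchy. Rank-one games of arbitrary sign
can be defended in $(\eps^{-1}\log m)^{O(\eps^{-1}\log(1/\eps))}$ rounds, which
nearly matches the lower bound. Rank $k$ takes at most
$(k\eps^{-1}\log m)^{O(k/\eps^2)}$ rounds. For large $k$ and $\log m\ge Ck^{4/3}$,
it takes $2^{\Omega(k^{1/3})}$ rounds even at constant accuracy.

\subsection{Related work}

\paragraph{Planning and the rank hierarchy.}
Optimizing against Replicator Dynamics is a convex problem in zero-sum games
\cite{ADD}. In general games, optimizing against MWU and other mean-based rules is
hard \cite{ADR,SV}. The hierarchy defined by $\rank(A+B)$ is due to Kannan and
Theobald \cite{KT}, and equilibria at rank one can be found in polynomial time
\cite{AGMSS}. Overman \cite{Overman} showed that planning is nevertheless hard at
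rank one. These planning results treat the learning rule as given. We design the
rule, and the resource we count is the number of rounds.

\paragraph{Non-manipulable learners.}
No swap regret is sufficient and, over all games, necessary for holding an
optimizer to the Stackelberg value \cite{DSS,MMSS}. Arunachaleswaran et al.\
\cite{ACMMSS} work in the same information model as we do. They bound the
optimizer's gain by $\sqrt T$ times a polynomial in the dimension. Average swap
regret $\eps$ can be reached in $\widetilde O(m/\eps^2)$ rounds \cite{BM} or in
$(\log m)^{\widetilde O(1/\eps)}$ rounds \cite{PR,DDFG}. On the other hand, swap
regret is $\Omega(\min\{T/\log T,\sqrt{m^{1-o(1)}T}\})$ in the worst case
\cite{PR}, so a general swap-regret algorithm cannot give our main theorem.

Robustness without swap regret is known in auctions \cite{KSS,Zhao,CLWZ}, where
the optimizer's objective is known to be revenue. Lin and Chen \cite{LC} use the
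benchmark with approximate best responses. We know of no earlier guarantee for a
learner's non-manipulability that exploits a nonzero bound on $\rank(A+B)$.

\paragraph{Sources of the techniques.}
Discounted exponential weights are classical \cite{CL}. Looking for adjacent
targets with errors of opposite sign comes from Foster's calibration algorithm
\cite{Foster}. That algorithm randomizes between two forecasts, whereas ours
averages two memories. Lemma~\ref{lem:round} adapts a perturbation used to make
approximately incentive-compatible contracts exact \cite{DRT}. The multiscale
construction in Appendix~\ref{app:upper} is that of \cite{PR,DDFG}, analyzed
with convex potentials as in high-dimensional calibration \cite{Peng,FGMS}. Our
lower bounds use the tree-structured sequences of \cite{PR,DDFG} and the random
labels of \cite{DFGSZ}; see \cite{Sharp} for related sharp calibration bounds. The
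additional task here is to extract the gain with a surplus matrix of low rank.

\section{Model and preliminaries}

Let $A,B\in[-1,1]^{n\times m}$ be the payoffs of the optimizer and the learner,
and let $W=A+B$. We assume $m\ge3$ and $0<\eps\le1/2$. Logarithms are natural,
all implicit constants are absolute, and $\Delta_n$ is the probability simplex.

In round $t\le T$ the learner chooses $y_t\in\Delta_m$, the optimizer chooses
$x_t\in\Delta_n$, and the learner observes $B^\top x_t$. The learner's rule may
depend on $B$, $T$ and $\eps$, but not on $A$. Let
$\BR(x)=\arg\max_j(B^\top x)_j$. The Stackelberg value is
\[
 V=\max\{x^\top Ae_j:\ x\in\Delta_n,\ j\in\BR(x)\}.
\]
We write $V_\delta$ for the same maximum when $j$ may be any action whose payoff
against $x$ is within $\delta$ of the best. Define
\[
 \Reg=\max_j\sum_{t=1}^Tx_t^\top B(e_j-y_t),
 \qquad
 \Gain=\sum_{t=1}^Tx_t^\top Ay_t-TV.
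\]

\begin{definition}[Defense time]
Given $B$, a learner $\eps$-defends a class $\G$ at horizon $T$ if, for every
sequence $x_1,\dots,x_T$, it has $\Reg\le\eps T$, and $\Gain\le\eps T$ for every
$A$ with $(A,B)\in\G$. The defense time $T^*(\G,m,\eps)$ is the least $T_0$ such
that this is possible for all $T\ge T_0$, all $n$, and all
$B\in[-1,1]^{n\times m}$.
\end{definition}

Let $\G_k$ be the class of games with $\rank W\le k$, and let $\G_k^+$ be the
subclass in which $W$ is entrywise nonnegative. Our learners are deterministic, so
their guarantees cover adaptive optimizers. Our lower bounds use fixed sequences
of pure actions. They extend to the expected gain against a randomized learner by
replacing $y_t$ with its expectation.

For $\eta>0$ and $z\in\Delta_n$, define
\[
 F(z)=\frac1\eta\log\Bigl(\frac1m\sum_je^{\eta(B^\top z)_j}\Bigr),
 \qquad
 \pi_j(z)=\frac{e^{\eta(B^\top z)_j}}{\sum_ie^{\eta(B^\top z)_i}}.
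\]
The function $F$ is convex, takes values in $[-1,1]$, and has gradient $B\pi(z)$.
The quantity $\eta(z^\top B\pi(z)-F(z))$ is the relative entropy of $\pi(z)$ from
the uniform distribution, so it is nonnegative. Therefore
\begin{equation}\label{eq:soft}
 F(z)\le z^\top B\pi(z)\le\max_j(B^\top z)_j\le F(z)+\frac{\log m}{\eta}.
\end{equation}

\section{The rank-one term under forgetting}

This section and the next motivate the algorithm; the later proofs do not use
them. Consider a continuous-time learner with memory $\dot z=\lambda(x-z)$ that
plays $\pi(z)$. The score $h=B^\top z/\lambda$ then satisfies
$\dot h=B^\top x-\lambda h$, the discounted dynamics proposed in \cite{Overman}.
Proposition~3.1 of that paper has the following counterpart.

\begin{proposition}[Discounted decomposition]\label{prop:disc}
If $W=uv^\top$ and $g(z)=v^\top\pi(z)$, then
\[
 \int_0^Tx^\top A\pi(z)\dd t
 =\int_0^Tz^\top A\pi(z)\dd t
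 +\frac{F(z(0))-F(z(T))}{\lambda}
 +\frac1\lambda\int_0^Tg(z)\,u^\top\dot z\dd t.
\]
If $u=\one$, the reward is at most $T\max_zz^\top A\pi(z)+2/\lambda$.
\end{proposition}

\begin{proof}
Substitute $x=z+\dot z/\lambda$, and note that
$\dot z^\top A\pi(z)=g(z)u^\top\dot z-\frac{\mathrm d}{\mathrm dt}F(z)$. The last
claim follows from $\one^\top\dot z=0$.
\end{proof}

For general $u$ the last integral need not vanish on closed loops, and the
optimizer can repeat a loop $\Omega(\lambda T)$ times. To see what would control
it, suppose that $u>0$ and that the learner best responds exactly to $z$, with
payoff $F(z)$. The definition of $V$ gives $(u^\top z)g(z)\le c$, where
$c=V+F(z)$. The surplus rate then satisfies
\begin{equation}\label{eq:idea}
 (u^\top x)\,g(z)\le c\,\frac{u^\top x}{u^\top z}
 =c+\frac c\lambda\,\frac{\mathrm d}{\mathrm dt}\log(u^\top z).
\end{equation}
If $c$ is constant, the final term telescopes. The learner knows neither $u$ nor
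$V$, but it does know $F$. It should therefore try to hold $F$ constant on each of
its memories.

\section{A minimal manipulation}

Standard learners fail on $\G_1^+$ already in a $2\times3$ game. The following is
the free-fall contract of Guruganesh et al.\ \cite{GKS} in matrix form.

\begin{example}[Pay, then stop]
Let
\[
 A=\begin{pmatrix}0&0&0\\0&1/2&1\end{pmatrix},
 \qquad
 B=\begin{pmatrix}0&1/3&1/2\\0&-1/6&-1/2\end{pmatrix},
\]
so that $W=\one\,(0,\ 1/3,\ 1/2)$. If row one has probability $\alpha$, then column
two is a best response for $\alpha\in[1/3,2/3]$ and column three for
$\alpha\ge2/3$. Hence $V=1/3$. Now play row one for $T/3$ rounds and row two
afterwards. MWU with step size $T^{-1/2}$ concentrates on column three until about
time $T/2$ and on column two thereafter. The optimizer earns $5T/12-o(T)$.
\end{example}

Here $u=\one$, so Proposition~\ref{prop:disc} applies and forgetting removes the
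linear advantage from timing. The next section handles all nonnegative $u$ and $v$.

\section{Fast defense of nonnegative rank-one games}\label{sec:main}

\paragraph{Proof idea.}
We attach one memory to each point of a grid of target values for $F$. A memory
is used only when it is near its target, so that \eqref{eq:idea} applies to it
with an almost constant $c$. If every memory is off target, then some memory is
too high and the next one is too low, and we average the two. Convexity of $F$
shows that averaging makes progress and is not needed often. Concavity of the
logarithm shows that it costs only a second-order amount of the potential
$\sum_bc_b\log(u^\top z^b)$. The algorithm never evaluates this potential, which
is why one run serves all $u$, $v$ and $V$.

\subsection{Statement of the main result}

\begin{theorem}[Defense in logarithmically many rounds]\label{thm:main}
There is an absolute constant $C$ with the following property. For every
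$B\in[-1,1]^{n\times m}$ and $\eps\in(0,1/2]$, there is a deterministic learner
such that, for every $T\ge C\eps^{-6}\log m$ and every optimizer sequence,
\[
 \boxed{\Reg\le\eps T
 \quad\text{and}\quad
 \Gain\le\eps T\ \text{ for all $A$ with }(A,B)\in\G_1^+.}
\]
If $V$ is replaced by $V_\eps$, the same holds for a learner that is given only
$m$, $\eps$ and the observed payoff vectors.
\end{theorem}

Fix $\gamma=q^{-2}$ for an integer $q\ge4$, and set
\begin{equation}\label{eq:param}
 \eta=\frac{\log m}{\gamma^2},\qquad
 \lambda=\frac\gamma\eta\le\gamma^3,\qquad
 K=2\gamma^{-3/2}+1,\qquad
 L=\frac K\lambda=O(\gamma^{-9/2}\log m).
\end{equation}
The targets are $f_b=-1+(b-1)\gamma^{3/2}$ for $b\in[K]$. They run from $-1$ to $1$.

\subsection{Softmax can be rounded to exact best responses}

The value $V$ constrains only exact best responses, so we first modify $\pi$.

\begin{lemma}[Rounding]\label{lem:round}
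For each $z\in\Delta_n$ there is $y(z)\in\Delta_m$, determined by $B$ and
$B^\top z$, such that
\begin{align}
 x^\top By(z)&\ge x^\top B\pi(z)-\gamma
   &&\text{for all }x\in\Delta_n,\label{eq:r1}\\
 z^\top Wy(z)&\le V+F(z)+3\gamma
   &&\text{for all }A\in[-1,1]^{n\times m}.\label{eq:r2}
\end{align}
The choice $y(z)=\pi(z)$ satisfies both inequalities with $V_\gamma$ in place of $V$.
\end{lemma}

\begin{proof}
Let $J=\bigcup_{x\in\Delta_n}\BR((1-\gamma)z+\gamma x)$. Given $x$, take
$j\in\BR((1-\gamma)z+\gamma x)$. By \eqref{eq:soft},
\[
 \gamma\,x^\top B(e_j-\pi(z))\ge-(1-\gamma)\,z^\top B(e_j-\pi(z))\ge-\gamma^2.
\]
Thus $\min_x\max_{j\in J}x^\top B(e_j-\pi(z))\ge-\gamma$. The minimax theorem gives
a distribution $y(z)$ on $J$ that satisfies \eqref{eq:r1}.

Each $j\in J$ is a best response to a point within $\ell_1$ distance $2\gamma$ of
$z$, so $z^\top Ae_j\le V+2\gamma$. Also $z^\top Be_j\le F(z)+\gamma^2$ by
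\eqref{eq:soft}. Adding these gives \eqref{eq:r2}.

For the last claim, \eqref{eq:soft} and Markov's inequality show that $\pi(z)$
puts mass at most $\gamma$ on actions that are not $\gamma$-best responses to $z$.
Hence $z^\top A\pi(z)\le V_\gamma+2\gamma$, and we conclude as before.
\end{proof}

Given $\pi(z)$, the set $J$ and the strategy $y(z)$ are found by solving $m+1$
linear programs.

\subsection{The learner}

The learner has memories $z^1,\dots,z^K\in\Delta_n$, initially uniform. Only the
vectors $B^\top z^b$ need to be stored. The \emph{error} of memory $b$ is
$E_b=F(z^b)-f_b$. Round $t$ has three steps.
\begin{enumerate}
\item \emph{Average.} While $|E_b|>2\gamma$ for every $b$, choose $b$ with
$E_b>2\gamma$ and $E_{b+1}<-2\gamma$, and replace both $z^b$ and $z^{b+1}$ by
$(z^b+z^{b+1})/2$.
\item \emph{Play.} Choose $b_t$ with $|E_{b_t}|\le2\gamma$. Put $z_t=z^{b_t}$ and
play $y_t=y(z_t)$.
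\item \emph{Update.} Replace $z^{b_t}$ by $z_t^+=z_t+\lambda(x_t-z_t)$.
\end{enumerate}
In steps 1 and 2, take the least eligible index. One exists in step 1 because
$E_1\ge0\ge E_K$.

\subsection{Averaging is needed rarely}

\begin{lemma}[Number of averagings]\label{lem:count}
Step 1 always terminates. At most $2\lambda(L+T)/\gamma$ averagings occur in $T$
rounds.
\end{lemma}

\begin{proof}
Let $P=\sum_b(E_b)_+$. Initially $P\le2K$, and an update raises $P$ by at most
$2\lambda$. Suppose that memories $b$ and $b+1$ are averaged. By convexity of $F$,
both new errors are at most
\[
 \frac{E_b+E_{b+1}+\gamma^{3/2}}2\le\frac{E_b-\gamma}2,
\]
and the right side is positive. The pair contributed $E_b$ to $P$ before, and it
contributes at most $E_b-\gamma$ afterwards. Since $P\ge0$, there are at most
$(2K+2\lambda T)/\gamma$ averagings.
\end{proof}

\subsection{The zero-sum part telescopes}

The next lemma makes no assumption on the rank or signs of $W$. Put
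$c_b=V+f_b+5\gamma$.

\begin{lemma}[Reduction to surplus]\label{lem:surplus}
For every game and every optimizer sequence, we have $\Reg\le4\gamma T+4L$ and
$z_t^\top Wy_t\le c_{b_t}$ for all $t$. Moreover,
\begin{equation}\label{eq:surplus}
 \boxed{\Gain\le\sum_{t=1}^T\bigl(x_t^\top Wy_t-c_{b_t}\bigr)+10\gamma T+2L.}
\end{equation}
\end{lemma}

\begin{proof}
The coordinates of $r=B^\top(x_t-z_t)$ lie in $[-2,2]$. Hoeffding's lemma gives
\[
 F(z_t^+)-F(z_t)=\frac1\eta\log\sum_j\pi_j(z_t)e^{\eta\lambda r_j}
 \le\lambda\,r^\top\pi(z_t)+2\eta\lambda^2.
\]
Using $\eta\lambda=\gamma$, \eqref{eq:soft} and \eqref{eq:r1}, we obtain
\[
 x_t^\top By_t\ge F(z_t)+\frac{F(z_t^+)-F(z_t)}\lambda-3\gamma.
\]
The sum $\sum_bF(z^b)$ lies in $[-K,K]$, and averaging cannot increase it. Its
changes at updates therefore add up to at least $-2K$, and
\begin{equation}\label{eq:utility}
 \sum_tx_t^\top By_t\ge\sum_tF(z_t)-3\gamma T-2L.
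\end{equation}
Averaging preserves $\sum_bz^b$, so
\begin{equation}\label{eq:conserve}
 \sum_t(x_t-z_t)=\frac1\lambda\sum_b\bigl(z^b_{\rm final}-z^b_{\rm initial}\bigr).
\end{equation}
By \eqref{eq:conserve} and \eqref{eq:soft}, each fixed action earns at most
$\sum_tF(z_t)+\gamma^2T+2L$. Together with \eqref{eq:utility}, this bounds the
regret.

Finally, \eqref{eq:r2} and $|E_{b_t}|\le2\gamma$ give
$z_t^\top Wy_t\le c_{b_t}\le V+F(z_t)+7\gamma$. Writing $A=W-B$ and applying
\eqref{eq:utility} proves \eqref{eq:surplus}.
\end{proof}

\subsection{A logarithmic potential controls the surplus}

\begin{lemma}[Cost of one averaging]\label{lem:mix}
For positive $c,c',U,U'$,
\[
 c\log U+c'\log U'-(c+c')\log\frac{U+U'}2\le\frac{(c-c')^2}{c+c'}.
\]
\end{lemma}

\begin{proof}
With $\theta=U/(U+U')$, the left side is $c\log(2\theta)+c'\log(2-2\theta)$. This is
largest at $\theta=c/(c+c')$. At that point, apply $\log s\le s-1$ to both terms.
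\end{proof}

\begin{proposition}[Surplus bound]\label{prop:log}
If $(A,B)\in\G_1^+$, then
\[
 \sum_t\bigl(x_t^\top Wy_t-c_{b_t}\bigr)
 \le5\gamma T+3L\log\frac2\gamma+\frac\gamma2(L+T).
\]
\end{proposition}

\begin{proof}
Write $W=uv^\top$ with $u\in[0,1]^n$ and $v\in[0,2]^m$. Define
\[
 U(z)=\gamma+u^\top z,\qquad
 \tilde c_b=\max\{c_b,0\}+2\gamma\in[2\gamma,3],\qquad
 H=\sum_b\tilde c_b\log U(z^b).
\]
Lemma~\ref{lem:surplus} gives $0\le(u^\top z_t)(v^\top y_t)\le c_{b_t}$. It follows
that $\tilde c_{b_t}=c_{b_t}+2\gamma$ and $U(z_t)\,v^\top y_t\le\tilde c_{b_t}$.
With $\rho_t=U(x_t)/U(z_t)$, we get
\[
 x_t^\top Wy_t\le U(x_t)\,v^\top y_t\le\tilde c_{b_t}\rho_t.
\]
We have $|\rho_t-1|\le1/\gamma$ and $\lambda\le\gamma^3$. Since
$\log(1+s)\ge s-s^2$ for $|s|\le1/2$,
\[
 \log\frac{U(z_t^+)}{U(z_t)}=\log\bigl(1+\lambda(\rho_t-1)\bigr)
 \ge\lambda(\rho_t-1-\gamma).
\]
Let $\delta_tH$ be the change of $H$ at the update of round $t$. The last two
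displays give
\begin{equation}\label{eq:step}
 x_t^\top Wy_t\le(1+\gamma)\tilde c_{b_t}+\frac{\delta_tH}\lambda
 \le c_{b_t}+5\gamma+\frac{\delta_tH}\lambda.
\end{equation}

The potential $H$ stays in an interval of length $3K\log(2/\gamma)$. Neighboring
weights $\tilde c_b$ differ by at most $\gamma^{3/2}$, and $U$ is affine. By
Lemma~\ref{lem:mix}, one averaging therefore lowers $H$ by at most
$\gamma^3/(4\gamma)=\gamma^2/4$. Lemma~\ref{lem:count} now yields
\[
 \sum_t\delta_tH\le3K\log\frac2\gamma+\frac{\gamma^2}4\cdot\frac{2\lambda(L+T)}\gamma.
\]
Summing \eqref{eq:step} over $t$ completes the proof.
\end{proof}

\subsection{Completing the proof}

Lemma~\ref{lem:surplus} and Proposition~\ref{prop:log} show that, on $\G_1^+$,
\[
 \max\{\Reg,\Gain\}\le16\gamma T+4L\log(2/\gamma).
\]
Take $q=\lceil\sqrt{32/\eps}\,\rceil$, so that $\gamma=\Theta(\eps)$ and the first
term is at most $\eps T/2$. By \eqref{eq:param}, the second term is
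$O(\eps^{-9/2}\log(1/\eps)\log m)$. It is at most $\eps T/2$ when
$T\ge C\eps^{-6}\log m$.

For the second assertion, play $\pi(z_t)$ in step 2. The argument used only
\eqref{eq:r1}, \eqref{eq:r2} and $V\le1$, so it applies with $V_\gamma\le V_\eps$
in place of $V$. This proves Theorem~\ref{thm:main}. \qed

\section{Exponential defense time beyond the nonnegative case}\label{sec:lower}

\subsection{Statement of the results}

Below, $c$ and $C$ denote positive absolute constants.

\begin{theorem}[Both hypotheses are needed]\label{thm:lower}
If $\eps\le c$ and $\log m\ge C\eps^{-4}$, then
\[
 T^*(\G_1,m,\eps)\ge2^{c/\eps}
 \qquad\text{and}\qquad
 T^*(\G_2^+,m,\eps)\ge2^{c/\eps}.
\]
Both bounds hold even if the regret requirement is dropped.
\end{theorem}

\begin{theorem}[Upper bounds at every rank]\label{thm:upper}
For all $m\ge3$, $\eps\le1/2$ and $k\ge1$,
\[
 T^*(\G_1,m,\eps)\le\Bigl(\frac{\log m}\eps\Bigr)^{O(\eps^{-1}\log(1/\eps))},
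 \qquad
 T^*(\G_k,m,\eps)\le\Bigl(\frac{k\log m}\eps\Bigr)^{O(k/\eps^2)}.
\]
\end{theorem}

\begin{theorem}[Growth with the rank]\label{thm:rank}
If $k\ge C$ and $\log m\ge Ck^{4/3}$, then
$T^*(\G_k^+,m,1/12)\ge2^{ck^{1/3}}$.
\end{theorem}

Thus $\log T^*(\G_1,m,\eps)=\widetilde\Theta(1/\eps)$ when
$C\eps^{-4}\le\log m\le\eps^{-O(1)}$. Taking $k=\Theta((\log m)^{3/4})$ in
Theorem~\ref{thm:rank} shows that unrestricted games cannot be $1/12$-defended in
$\operatorname{polylog}m$ rounds. In particular, Theorem~\ref{thm:upper} depends on
the rank assumption and is not a restatement of the fast swap-regret bounds.

We prove Theorem~\ref{thm:lower} here and the other two theorems in the appendix.

\subsection{The construction}

Fix an integer $D\ge2$ and a horizon $T\le2^{D-1}$. For $0\le\ell<D$, the
\emph{intervals of level $\ell$} are the sets $\{(i-1)2^\ell+1,\dots,i2^\ell\}$ with
$0\le i\le2^{D-1-\ell}$. The interval with $i=0$ is a \emph{dummy} that contains
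time $0$. There are at most $2^{D+1}$ intervals in all. For
$0\le\tau\le2^{D-1}$, binary expansion partitions $\{\tau+1,\dots,2^{D-1}\}$ into a
family $\mathcal F(\tau)$ with at most one interval of each level.

Put $\kappa=1/(16D)$, and choose $N=O(D^3)$ so that
\begin{equation}\label{eq:N}
 2^{3D+3}e^{-\kappa^2N/2}\le\frac1{400D}.
\end{equation}
The rows of the game are the arrays $\xi\in\{-1,0,1\}^{D\times N}$, and the columns
are the arrays $s\in\{-1,1\}^{D\times N}$. We write $\xi^\ell$ and $s^\ell$ for their
blocks at level $\ell$. The learner is paid for guessing signs:
\[
 B(\xi,s)=\frac1{160D}\cdot\frac{\langle\xi,s\rangle}{DN}.
\]

Fix any learner for this $B$. Give each interval $I$ a label
$a_I\in\{-1,0,1\}^N$. All entries of all labels are independent, and they equal
$-1,0,1$ with probabilities $1/4,1/2,1/4$. In round $t$ the optimizer plays the
row $\xi_t$ whose block $\xi_t^\ell$ is the label of the level-$\ell$ interval that
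contains $t$.

\subsection{The learner cannot anticipate new labels}

For an interval $I_0$, define the masked product
\[
 \langle p,p'\rangle_{I_0}=\frac1N\sum_{i:\,a_{I_0}(i)=0}p_ip'_i.
\]
A column $s$ \emph{matches} a non-dummy interval $I$ of level $\ell$ if
$\langle s^\ell,a_I\rangle_{I_0}>\kappa$ for some $I_0\ne I$ of level $\ell$. Let
$\tau(s)$ be the largest starting time of an interval that $s$ matches, or $0$ if
there is none. The \emph{early mass} of $s$ is
$\epsilon(s)=\sum_{t\le\min\{\tau(s),T\}}y_t(s)$.

\begin{lemma}[Good labels]\label{lem:labels}
There are labels for which $\sum_s\epsilon(s)\le T/(100D)$ and
\begin{equation}\label{eq:orth}
 \langle a_I,a_J\rangle_{I_0}\ge\tfrac14\one[I=J]-\kappa
\end{equation}
for all intervals $I,J,I_0$ of a common level with $I_0\notin\{I,J\}$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:orth} is an average of $N$ independent variables in
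$[-1,1]$ with mean $\frac14\one[I=J]$. By Hoeffding's inequality and \eqref{eq:N},
the probability that some instance of \eqref{eq:orth} fails is at most $1/(400D)$.

If $t\le\tau(s)$, then $s$ matches an interval $I$ that starts at time $t$ or later.
Fix such an $I$ and a mask $I_0\ne I$, and condition on all labels except $a_I$.
This determines $y_t$ and the mask. For each $s$, Hoeffding's inequality bounds the
probability of $\langle s^\ell,a_I\rangle_{I_0}>\kappa$ by $e^{-\kappa^2N/2}$. Weight
this by $y_t(s)$ and sum over $s,I,I_0,t$. The expected total early mass is then at
most $T/(400D)$. By Markov's inequality it exceeds $T/(100D)$ with probability at
most $1/4$, so both conclusions hold with positive probability.
\end{proof}

\subsection{Every column makes sign errors}

Fix labels as in Lemma~\ref{lem:labels}, and let $Y(s)=\sum_{t\le T}y_t(s)\xi_t$. We
index the $DN$ coordinates by $\alpha$.

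\begin{lemma}[Sign errors]\label{lem:sign}
\[
 \frac1{DN}\sum_\alpha\sum_s\bigl(-s_\alpha Y_\alpha(s)\bigr)_+\ge\frac T{20D}.
\]
\end{lemma}

\begin{proof}
Fix $s$ and put $\tau=\tau(s)$. For an interval $J$, let $\mu(J)$ be the sum of
$y_t(s)$ over $t\in J$ with $\tau<t\le T$. Let $\mu=\sum_{\tau<t\le T}y_t(s)$ and
$X=\sum_{\tau<t\le T}y_t(s)\xi_t$.

Take $I\in\mathcal F(\tau)$, say of level $\ell$, and let $I_0\ne I$ be the
level-$\ell$ interval that contains $\tau$. Then $X^\ell=\sum_J\mu(J)a_J$, where $J$
is either $I_0$ or a level-$\ell$ interval that starts after $\tau$. The mask removes
the term $J=I_0$, and $s$ matches none of the other intervals. With \eqref{eq:orth},
this gives
\[
 \langle s^\ell,X^\ell\rangle_{I_0}\le\kappa\mu,
 \qquad
 \langle a_I,X^\ell\rangle_{I_0}\ge\frac{\mu(I)}4-\kappa\mu.
\]
For each $i$,
$(-s_i^\ell X_i^\ell)_+=\frac12(|X_i^\ell|-s_i^\ell X_i^\ell)
\ge\frac12(a_I(i)-s_i^\ell)X_i^\ell$. Summing over the coordinates with
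$a_{I_0}(i)=0$, we obtain
\[
 \frac1N\sum_i(-s_i^\ell X_i^\ell)_+\ge\frac{\mu(I)}8-\kappa\mu.
\]
The intervals in $\mathcal F(\tau)$ have distinct levels, and their masses add up to
$\mu$. Therefore
\[
 \frac1{DN}\sum_\alpha(-s_\alpha X_\alpha)_+
 \ge\frac\mu D\Bigl(\frac18-D\kappa\Bigr)=\frac\mu{16D}.
\]
Each coordinate of $Y(s)-X$ is at most $\epsilon(s)$ in absolute value. Put
$E=\sum_s\epsilon(s)\le T/(100D)$. Summing over $s$ gives the lower bound
$(T-E)/(16D)-E\ge T/(20D)$.
\end{proof}

\subsection{Completing the lower bound}

By Lemma~\ref{lem:sign}, there are a coordinate $\alpha$ and a sign $\zeta$ with
$\sum_{s:\,s_\alpha=\zeta}(-\zeta Y_\alpha(s))_+\ge T/(40D)$. Define
\[
 u(\xi)=-\tfrac12\zeta\xi_\alpha,\qquad
 v(s)=\one[s_\alpha=\zeta\text{ and }\zeta Y_\alpha(s)<0],\qquad
 A=uv^\top-B.
\]
Then $(A,B)\in\G_1$. Let $x$ be a mixed strategy with mean array $\bar\xi$, and let
$s\in\BR(x)$. Then $s_{\alpha'}\bar\xi_{\alpha'}\ge0$ for every coordinate $\alpha'$.
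So the learner's payoff is nonnegative and $(u^\top x)v(s)\le0$, which gives $V\le0$.

Along the sequence $(\xi_t)$, the total surplus is at least $T/(80D)$ and the
learner earns at most $T/(160D)$. Hence $\Gain\ge T/(160D)$.

Now apply $r\mapsto(r+1)/2$ to every entry of $A$ and $B$. This preserves best
responses, halves the gain, and gives a game in $\G_2^+$ with payoffs in $[0,1]$.
Take $D=\lfloor1/(400\eps)\rfloor$ and $T=2^{D-1}$. In both games the gain exceeds
$\eps T$, and the number of columns is $2^{DN}=\exp(O(\eps^{-4}))$. Larger $m$ is
handled by duplicating columns. This proves Theorem~\ref{thm:lower}. \qed

\medskip
The separation does not depend on exact best responses. In the rank-one game above,
a $\delta$-best response $s$ has $(-s_\alpha\bar\xi_\alpha)_+\le80D^2N\delta$ and
payoff at least $-\delta$. Thus $V_\delta=O(D^5\delta)$. Choosing
$D=\lfloor c\eps^{-1/6}\rfloor$ shows that $2^{\Omega(\eps^{-1/6})}$ rounds are still
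needed with the benchmark $V_\eps$.

\section{Discussion and open questions}

The table collects the bounds on defense time. The lower bounds hold in the ranges
stated in Theorems~\ref{thm:lower} and~\ref{thm:rank}.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Surplus matrix & Rounds sufficient & Rounds necessary\\
\midrule
Zero \cite{CL} & $O(\eps^{-2}\log m)$ & \\
Rank one, nonnegative & $O(\eps^{-6}\log m)$ & \\
Rank one & $(\eps^{-1}\log m)^{O(\eps^{-1}\log(1/\eps))}$ & $2^{\Omega(1/\eps)}$\\
Rank $k\ge2$, nonnegative or not & $(k\eps^{-1}\log m)^{O(k/\eps^2)}$
 & $2^{\Omega(1/\eps)}$ and $2^{\Omega(k^{1/3})}$\\
\bottomrule
\end{tabular}
\end{center}

We leave three questions open.
\begin{enumerate}
\item Can $\G_1^+$ be defended at the zero-sum rate $O(\eps^{-2}\log m)$?
\item Our rank-one lower bound has $v\ge0$ and $u$ of mixed sign. What happens when
$u\ge0$ and $v$ has mixed sign? The weights $c_b$ can then be negative, and
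Lemma~\ref{lem:mix} no longer applies.
\item What are the exact powers of $k$ and $1/\eps$ in $\log T^*(\G_k,m,\eps)$?
\end{enumerate}

\paragraph{Implications for adaptive oversight.}
Overman \cite{Overman} interprets the learner as an adaptive overseer and observes
that an auditor must rule out every strategy for shaping it. Within $\G_1^+$, a
change of update rule supplies such a guarantee after logarithmically many rounds.
No strategy earns more than $V+\eps$ per round, and $V$ is computed by $m$ linear
programs \cite{CS}. This is consistent with his hardness theorem, which concerns a
different learner and a much finer accuracy.

\paragraph{What the rank governs.}
Low rank does not make exact planning against a standard learner easy. It does
limit how long a well-designed learner remains exploitable. At fixed accuracy,
every fixed rank can be defended in $\operatorname{polylog}m$ rounds. Among the
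classes $\G_k$ and $\G_k^+$ with $k\ge1$, only $\G_1^+$ has a defense time polynomial
in both $\log m$ and $1/\eps$.

\appendix
\section{Appendix}

\subsection{Upper bounds at every rank}\label{app:upper}

Outside $\G_1^+$, we bound the gain against the learner of Section~\ref{sec:main} by
a Jensen gap. For a function $\Psi$ on $\Delta_n$ and a sequence $x_1,\dots,x_T$ with
mean $\bar x$, write
\[
 \mathcal J_\Psi=\sum_t\Psi(x_t)-T\Psi(\bar x).
\]
Such gaps telescope across the time scales of \cite{PR,DDFG}.

\begin{lemma}[Combining time scales]\label{lem:tower}
Suppose a learner has $\Reg\le\eps R/3$ at horizon $R\ge2$. Suppose also that for each
$A$ with $(A,B)\in\G$ there is $\Psi:\Delta_n\to[0,M]$ such that
$\Gain\le\eps R/3+\mathcal J_\Psi$ on every sequence of length $R$. Then, given $B$,
the class $\G$ can be $\eps$-defended at every horizon $T\ge6R^D/\eps$, where $M>0$ is
independent of $A$ and $D=\lceil3M/\eps\rceil$.
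\end{lemma}

\begin{proof}
First consider a period of $R^D$ rounds. For each $\ell\in[D]$, cut it into blocks of
length $R^\ell$, and run a fresh copy of the learner in each block. The copy treats
each of the $R$ sub-blocks of length $R^{\ell-1}$ as one round. It holds its strategy
fixed during the sub-block and then receives the mean payoff vector. Play the
average of the $D$ current strategies.

Let $\Psi_\ell$ be the average, over blocks of length $R^\ell$, of $\Psi$ at the
optimizer's mean strategy in the block. Level $\ell$ has regret at most $\eps R^D/3$
and gain at most $R^D(\eps/3+\Psi_{\ell-1}-\Psi_\ell)$. Payoffs are linear in the
learner's strategy. The average over levels therefore has regret at most $\eps R^D/3$
and gain at most $R^D(\eps/3+M/D)\le2\eps R^D/3$.

Repeat this in consecutive periods. The fewer than $R^D$ leftover rounds add at most
$2R^D\le\eps T/3$ to the regret and to the gain.
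\end{proof}

\paragraph{Rank one with mixed signs.}
We need a replacement for the logarithm. On $[-1,1]$, let
$\sigma(s)=\sqrt{s^2+\gamma^2}$, and define $\psi$ by $\psi''=1/\sigma$ and
$\psi(0)=\psi'(0)=0$. With $\Lambda=\log(3/\gamma)$, we have $|\psi'|\le\Lambda$ and
$0\le\psi\le\Lambda$. For $d\in\mathbb R$, let $\theta_d(s)$ be $d/\sigma(s)$ clipped to
$[-1,1]$, and put
\[
 \Gamma_d(s)=\int_0^s\theta_d(r)\sigma'(r)\dd r-2\psi(s).
\]
We have $|\sigma'|\le1$ and $0\le\sigma''\le1/\sigma$. The function $\theta_d$ is
Lipschitz, with $|\theta_d'|\le1/\sigma$ almost everywhere, and
$|\theta_d-\theta_{d'}|\le|d-d'|/\sigma$. Hence $\Gamma_d'$ is Lipschitz, and
\begin{equation}\label{eq:Gamma}
 -\frac4\gamma\le\Gamma_d''\le0\ \text{ a.e.},\qquad
 |\Gamma_d|\le3\Lambda,\qquad
 |\Gamma_d-\Gamma_{d'}|\le\Lambda|d-d'|.
\end{equation}

\begin{lemma}[Scalar inequality]\label{lem:scalar}
If $a,U,w\in[-1,1]$ and $Uw\le d$, then
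\[
 aw\le d+\gamma+2\psi(a)-2\psi(U)+\Gamma_d'(U)(a-U).
\]
\end{lemma}

\begin{proof}
Let $\theta=\theta_d(U)$. Since $|Uw|\le\sigma(U)$, we have $Uw\le\theta\sigma(U)\le d$.
Write $(a,\gamma)=\sigma(a)(\cos\alpha,\sin\alpha)$ and
$(U,\gamma)=\sigma(U)(\cos\beta,\sin\beta)$. Put
\[
 Q=\sigma(a)-\sigma(U)-\sigma'(U)(a-U)=\sigma(a)\bigl(1-\cos(\alpha-\beta)\bigr)\ge0.
\]
The identity $\cos\beta=\cos\alpha\cos(\alpha-\beta)+\sin\alpha\sin(\alpha-\beta)$ gives
\[
 \Bigl|a-\frac{\sigma(a)}{\sigma(U)}U\Bigr|=\sigma(a)\,|\cos\alpha-\cos\beta|\le Q+\gamma.
\]
Consequently
\[
 aw\le\theta\sigma(a)+Q+\gamma\le d+\theta\sigma'(U)(a-U)+2Q+\gamma.
\]
Finally, $\sigma''\le\psi''$ implies $Q\le\psi(a)-\psi(U)-\psi'(U)(a-U)$.
\end{proof}

\begin{proof}[Proof of the first bound in Theorem~\ref{thm:upper}]
Write $W=2uv^\top$ with the entries of $u$ and $v$ in $[-1,1]$, and run the learner of
Section~\ref{sec:main}. Put $a_t=u^\top x_t$, $U_t=u^\top z_t$, $w_t=v^\top y_t$ and
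$d_b=c_b/2$. Then $U_tw_t\le d_{b_t}$ by Lemma~\ref{lem:surplus}.

Let $H=\sum_b\Gamma_{d_b}(u^\top z^b)$, and let $\delta_tH$ be its change at the update
of round $t$. By Taylor's theorem and \eqref{eq:Gamma},
\[
 \Gamma'_{d_{b_t}}(U_t)(a_t-U_t)\le\frac{\delta_tH}\lambda+\frac{8\lambda}\gamma
 \le\frac{\delta_tH}\lambda+\gamma.
\]
By concavity and the last inequality of \eqref{eq:Gamma}, one averaging lowers $H$ by
at most $\Lambda\gamma^{3/2}$. Lemma~\ref{lem:count} then gives
\[
 \frac1\lambda\sum_t\delta_tH\le6\Lambda L+2\Lambda\sqrt\gamma\,(L+T).
\]
Convexity of $\psi$ and \eqref{eq:conserve} give
$\sum_t\psi(U_t)\ge T\psi(u^\top\bar x)-2\Lambda L$. Sum Lemma~\ref{lem:scalar} over $t$
and insert the result into \eqref{eq:surplus}. We obtain
\[
 \Gain\le O\bigl(\Lambda\sqrt\gamma\,T+\Lambda L\bigr)+\mathcal J_\Psi,
 \qquad
 \Psi(x)=4\psi(u^\top x)\in[0,4\Lambda].
\]
Choose $\gamma=\Theta(\eps^3)$ with a small enough constant. Together with the regret
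bound of Lemma~\ref{lem:surplus}, this verifies the hypotheses of
Lemma~\ref{lem:tower} with $R=O(\Lambda L/\eps)=\eps^{-O(1)}\log m$ and
$M=O(\log(1/\eps))$.
\end{proof}

\paragraph{Rank $k$.}
We use John's theorem \cite{John}: a centrally symmetric convex body in
$\mathbb R^k$ has a linear image that lies between the Euclidean balls of radii
$k^{-1/2}$ and $1$.

\begin{proof}[Proof of the second bound in Theorem~\ref{thm:upper}]
Take a factorization $W_{ij}=\langle u_i,v_j\rangle$ in dimension $\rank W\le k$, and
apply John's theorem to the convex hull of the vectors $\pm u_i$. Since
$|W_{ij}|\le2$, we may assume $\|u_i\|\le1$ and $\|v_j\|\le2\sqrt k$. Let
$Px=\sum_ix_iu_i$. Run the same learner, and put $a_t=Px_t$ and $U_t=Pz_t$. By
Lemma~\ref{lem:surplus},
\[
 x_t^\top Wy_t-c_{b_t}\le(x_t-z_t)^\top Wy_t\le2\sqrt k\,\|a_t-U_t\|
 \le\gamma+\frac k\gamma\|a_t-U_t\|^2.
\]
Expanding the squares gives
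\[
 (1-\lambda)\|a_t-U_t\|^2=\|a_t\|^2-\|U_t\|^2-\frac{\|Pz_t^+\|^2-\|Pz_t\|^2}\lambda.
\]
The sum $\sum_b\|Pz^b\|^2$ lies in $[0,K]$, and averaging cannot increase it. So the
last term, with its sign, contributes at most $L$ in total. Convexity and
\eqref{eq:conserve} give $\sum_t\|U_t\|^2\ge T\|P\bar x\|^2-4L$. Using $\lambda\le1/2$
and \eqref{eq:surplus}, we conclude that
\[
 \Gain\le11\gamma T+\frac{12kL}\gamma+\mathcal J_\Psi,
 \qquad
 \Psi(x)=\frac{2k}\gamma\|Px\|^2\in\Bigl[0,\frac{2k}\gamma\Bigr].
\]
Choose $\gamma=\Theta(\eps)$ with a small enough constant. Lemma~\ref{lem:tower} then
applies with $R=O(kL/\eps^2)$ and $M=O(k/\eps)$.
\end{proof}

\subsection{Defense time grows with the rank}

We use the Johnson--Lindenstrauss lemma \cite{JL} in the following form. For any
$M\ge2$ vectors in Euclidean space and any $\delta\in(0,1)$, some linear map into
dimension $O(\delta^{-2}\log M)$ changes each of their inner products
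$\langle p,p'\rangle$ by at most $\delta\|p\|\|p'\|$.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $T=2^{D-1}$, and use the non-dummy intervals and the families $\mathcal F(\tau)$
of Section~\ref{sec:lower}. Take a complete $Q$-ary tree of depth $D$, where
$Q=2^{D+7}D^2$. The rows are its leaves. The columns are the sets $S$ of at most
$8D^2$ non-root nodes, so there are $\exp(O(D^4))$ columns. Let $\chi_\nu(\xi)$ indicate
that node $\nu$ lies on the path from the root to the leaf $\xi$. Define
\[
 B(\xi,S)=\frac1{16D}\sum_{\nu\in S}\Bigl(\chi_\nu(\xi)-\frac1{8D}\Bigr)
 \in\Bigl[-\frac1{16},\frac1{16}\Bigr].
\]
Given a mixed strategy $x$, call a non-root node \emph{heavy} if
$\mathbb E_x\chi_\nu>1/(8D)$. There are fewer than $8D^2$ heavy nodes, so every best
response to $x$ contains all of them.

Fix a learner, and assign a node $\nu_I$ to each interval by independent choices. The
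longest interval gets a uniformly random child of the root. The left half of $I$ gets
a uniformly random node among the first $Q/2$ children of $\nu_I$, and the right half
gets one among the last $Q/2$. The optimizer plays the leaves $\xi_t=\nu_{\{t\}}$.

Let $\tau(S)$ be the largest starting time of an interval $I$ with $\nu_I\in S$, or $0$
if there is none. Suppose that $I$ starts at time $t$ or later. Conditioning on all
choices except the one made for $I$ determines $y_t$. Under this conditioning, each $S$
contains $\nu_I$ with probability at most $16D^2/Q$. There are fewer than $2^D$
intervals, so some assignment satisfies
\[
 \sum_t\sum_Sy_t(S)\,\one[t\le\tau(S)]\le\frac T8.
\]
Fix such an assignment, and define
\[
 W_0(\xi,S)=\sum_{I\in\mathcal F(\tau(S))}\chi_{\nu_I}(\xi).
\]
Disjoint intervals have incomparable nodes, so $W_0$ takes values in $\{0,1\}$. Also
$W_0(\xi_t,S)=\one[t>\tau(S)]$, so the total of $W_0$ along the play is at least $7T/8$.
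If $S\in\BR(x)$, then the at most $D$ nodes in the sum lie outside $S$, and hence are not
heavy. Thus $\mathbb E_xW_0(\xi,S)\le1/8$.

The entry $W_0(\xi,S)$ is the inner product of the vector $(\chi_{\nu_I}(\xi))_I$ with the
indicator vector of $\mathcal F(\tau(S))$. Both have norm at most $\sqrt D$. The first is
determined by the deepest assigned node on the path to $\xi$, if any, and the second is
determined by $\tau(S)$. So at most $2^{D+1}$ distinct vectors occur. The
Johnson--Lindenstrauss lemma with $\delta=1/(16D)$ gives a matrix $W_1$ of rank $O(D^3)$
whose entries are within $1/16$ of those of $W_0$.

Set $A=W_1/2-B$, which has entries in $[-1,1]$. Then $V\le3/32+1/16=5/32$, while the
optimizer earns at least $(13/32-1/16)T=11T/32$. Hence $\Gain\ge3T/16$. Applying
$r\mapsto(r+1)/2$ to all payoffs makes the surplus nonnegative, raises its rank by at
most one, and leaves a gain of at least $3T/32>T/12$. Finally, take
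$D=\lfloor c'k^{1/3}\rfloor$ for a small absolute constant $c'$, and duplicate columns
to reach $m$.
\end{proof}

\end{document}
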